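# When does data-driven pooling improve on the sample covariance matrices?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hu et al. (2021) estimate several normal covariance matrices by shrinking the sample covariance matrices towards the pooled matrix with a common weight. The best weight always lowers the risk, but it depends on the unknown parameters. We ask whether a weight computed from the data can do the same. We consider $G\ge2$ independent $p\times p$ sample covariance matrices, each with $n\ge p+2$ degrees of freedom, and allow the common weight to be any function of them with values in $[0,1]$. Under the invariant quadratic loss, no weight dominates the sample covariance matrices. Under the Stein loss, a dominating weight exists if and only if $p\ge2$, whatever the number of groups. The largest reduction of the average Stein risk that can be guaranteed is exactly $G^{-1}[\log\{n/(n-p+1)\}-(p-1)/n]$. The Stein-loss weight proposed by Hu et al. fails to dominate when $p\le3$, and fails for every $n$ and $p$ once $G$ is large. For $p\ge2$ we truncate it so that it attains the optimal guarantee. If the covariance matrices are i.i.d. with suitable moments and $n\ge p+3$, the truncation is almost surely inactive for all large $G$.

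**Keywords** Admissibility · Covariance matrices · Minimax risk · Pooling · Quadratic loss function · Stein loss function

## 1 Introduction

When several groups are measured on the same variables, it is common to compromise between the separate sample covariance matrices and their average. Let $S_g\sim W_p(\Sigma_g,n)$, $g=1,\ldots,G$, be independent Wishart matrices, as obtained from normal samples of size $n+1$. Write $W_g=S_g/n$ for the sample covariance matrices and $P=\sum_gW_g/G$ for the pooled matrix. The compromise is

$$
\widehat\Sigma_g=\alpha W_g+(1-\alpha)P,\qquad 0\le\alpha\le1. \tag{1}
$$

Estimators of this form go back to Friedman (1989) and Greene and Rayens (1989) in discriminant analysis. Tong et al. (2012) studied the scalar case. Raninen and Ollila (2020) and Raninen et al. (2020) estimated the weights that minimize the mean squared error in richer linear families. Hu et al. (2021) analyzed (1) under the Stein and quadratic losses. They proved that the optimal constant $\alpha$ is always below one, and inferred that the sample covariance matrices are inadmissible. They also constructed estimators of the optimal $\alpha$ that are consistent as $G\to\infty$.

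The optimal constant is not a statistic, however, so this argument does not produce a dominating estimator. Such estimators are known outside the family (1). James and Stein (1961) and Haff (1980) improved on a single sample covariance matrix, and Loh (1991) developed equivariant estimators for two samples. Berger (1980) and Dey et al. (1987) treated several gamma scale parameters. In particular, three or more sample variances are jointly inadmissible under the Stein loss. To our knowledge, it has not been asked whether pooling itself can dominate, or how much it can guarantee. For normal means, a data-driven shrinkage towards the grand mean dominates as soon as there are four groups (Lindley 1962). One would therefore expect (1) to succeed when $G$ is large enough.

We show that this expectation is wrong. Whether some data-driven weight dominates depends on the loss and the dimension, and not on the number of groups.

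| | $p=1$ | $p\ge2$ |
|---|---|---|
| Stein loss | no weight dominates | a weight dominates, with optimal guaranteed gain $\gamma/G$ |
| Quadratic loss | no weight dominates | no weight dominates |

Here

$$
\gamma=\log\frac{n}{n-p+1}-\frac{p-1}{n}. \tag{2}
$$

For the Stein-loss weight of Hu et al., a large number of groups actually rules out dominance. When $p\ge2$, an explicit truncation repairs this and preserves the limit of the weight under their assumptions.

Section 2 states the results, first for the Stein loss and then for the quadratic loss. Section 3 evaluates the constants, Sect. 4 concludes, and Sect. 5 contains the proofs.

## 2 Dominance by data-driven pooling

Throughout, $G\ge2$ and $n\ge p+2$. We write $\Sigma=(\Sigma_1,\ldots,\Sigma_G)$ and $W=(W_1,\ldots,W_G)$. The Stein and quadratic losses are

$$
\begin{aligned}
L_1(\widehat\Sigma_g,\Sigma_g)&=\operatorname{tr}(\widehat\Sigma_g\Sigma_g^{-1})-\log\det(\widehat\Sigma_g\Sigma_g^{-1})-p,\\
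L_2(\widehat\Sigma_g,\Sigma_g)&=\operatorname{tr}\{(\widehat\Sigma_g\Sigma_g^{-1}-I)^2\}.
\end{aligned}
$$

A *pooling rule* is a measurable function $\alpha=\alpha(W)$ with values in $[0,1]$. No invariance or smoothness is assumed. The excess risk of the resulting estimator (1) is

$$
\Delta_k(\alpha,\Sigma)=\frac1G\sum_{g=1}^GE\{L_k(\widehat\Sigma_g,\Sigma_g)-L_k(W_g,\Sigma_g)\},\qquad k=1,2.
$$

The rule *dominates* if $\Delta_k\le0$ for all $\Sigma$, with strict inequality for some $\Sigma$. Our impossibility results also cover weights computed from the within-group residuals. Indeed, $W$ is sufficient for the residuals and both losses are convex in $\alpha$, so replacing $\alpha$ by $E(\alpha\mid W)$ does not increase the risk.

Let $x_1\ge\cdots\ge x_{Gp}>-1$ be the eigenvalues of all the matrices $W_g^{-1}P-I$, listed together. Put

$$
U=\sum_{g=1}^G\operatorname{tr}(PW_g^{-1})-p,\qquad V=\sum_{g=1}^G\operatorname{tr}\{(PW_g^{-1})^2\},
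$$

and

$$
\nu=n-p+1,\qquad c=\frac{p-1}{\nu},\qquad \kappa=\frac{p+1}{n},\qquad \psi(u)=u-\log(1+u).
$$

### 2.1 Pooling under the Stein loss function

We begin with variances.

**Theorem 1** *Let $p=1$. For any $G\ge2$, if a pooling rule satisfies $\Delta_1(\alpha,\Sigma)\le0$ for all $\Sigma$, then $\alpha=1$ almost everywhere.*

**Theorem 2** *Let $p\ge2$, and let $\gamma>0$ be given by (2). For any $G\ge2$,*

$$
\inf_\alpha\ \sup_\Sigma\ \Delta_1(\alpha,\Sigma)=-\frac{\gamma}{G},
$$

*where the infimum is over all pooling rules. It is attained by $\alpha^0=1-c/U$.*

Theorems 1 and 2 are proved in Sects. 5.1 and 5.2. By Theorem 1, the Stein effect for three or more variances cannot be obtained by linear shrinkage towards the pooled variance with a common weight. The rule $\alpha^0$ is modelled on the estimator of Haff (1980), with the random matrix $P$ in place of a fixed target.

The value in Theorem 2 comes from the case in which one group is nearly degenerate in one direction. The weight on $P$ must then be tiny, and its only effect is to inflate one residual variance. This residual sum of squares has $\nu$ degrees of freedom but is divided by $n$. Correcting the divisor, as the last coefficient of the James–Stein (1961) estimator does, saves exactly $\gamma$. When $p=1$ there is nothing to correct.

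We next examine the weight $\widehat\alpha_1^*$ of Hu et al. (2021, Theorem 3). Define

$$
H(t)=\sum_{j=1}^{Gp}\psi(tx_j)-\kappa Ut,\qquad 0\le t\le1. \tag{3}
$$

Expanding the traces shows that their unbiased estimator of the risk derivative equals $-H'(1-\alpha)/G$. Hence $\widehat\alpha_1^*=1-\widehat t$, where $\widehat t$ minimizes the convex function $H$ on $[0,1]$.

**Theorem 3** *The rule $\widehat\alpha_1^*$ has the following properties.*

(a) *If $p\le3$, it does not dominate for any $n\ge p+2$ and $G\ge2$. For every $p\ge2$,*

$$
\sup_\Sigma G\Delta_1(\widehat\alpha_1^*,\Sigma)\ \ge\ \phi:=\sum_{k=2}^\infty\Big(\frac2{p+1}-\frac1k\Big)\kappa^k .
$$

(b) *Fix any $p\ge1$ and $n\ge p+2$, and put $\lambda=p(p+1)/(n-p-1)$. Let $\Sigma^{(G)}$ be given by $\Sigma_1=\operatorname{diag}\{1,\ldots,1,1/(\lambda G)\}$ and $\Sigma_2=\cdots=\Sigma_G=I$. Then*

$$
\liminf_{G\to\infty}\Delta_1(\widehat\alpha_1^*,\Sigma^{(G)})>0 .
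$$

The proof is in Sect. 5.3. In part (b), a single variance in a single group produces an excess in the *average* risk that does not vanish as $G$ grows. The reason is that $\widehat\alpha_1^*$ then depends, even in the limit, on one chi-square variable. This is compatible with the consistency theorem of Hu et al., where the $\Sigma_g$ are drawn from a fixed distribution.

The rule $\alpha^0$ is safe, but it pools very little when $G$ is large. We can combine its guarantee with the behaviour of $\widehat\alpha_1^*$. For $p\ge2$, let

$$
t_0=\frac cU,\qquad t_1=\frac{\epsilon\kappa^2U^2}{V^{3/2}},\qquad \epsilon=\min\Big\{\frac18,\ \frac{n(p^2-1)}{24^3}\Big\},
$$

and define

$$
\alpha^\dagger=1-\max\{t_0,\ \min(\widehat t,t_1)\}.
$$

**Theorem 4** *Let $p\ge2$.*

(a) *For all $G\ge2$ and all $\Sigma$, we have $\Delta_1(\alpha^\dagger,\Sigma)\le-\gamma/G$. Thus $\alpha^\dagger$ is minimax among pooling rules.*

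(b) *Fix $p$ and $n\ge p+3$. Suppose that $\Sigma_1,\Sigma_2,\ldots$ are i.i.d. with $E\|\Sigma_1\|<\infty$ and $E\|\Sigma_1^{-1}\|^{3/2}<\infty$, where $\|\cdot\|$ is the Frobenius norm. Then, almost surely, $\alpha^\dagger=\widehat\alpha_1^*$ for all sufficiently large $G$.*

The proof is in Sect. 5.4. Theorem 5 of Hu et al. (2021) assumes $n>p+3$ and seventh moments, which imply the conditions of part (b). Its conclusion, that the estimated weight is strongly consistent for the optimal one, therefore holds for $\alpha^\dagger$ as well.

### 2.2 Pooling under the quadratic loss function

Every pooling rule satisfies $\sum_g\widehat\Sigma_g=\sum_gW_g$. Under the quadratic loss, a much weaker property already prevents dominance.

**Theorem 5** *Let $\widehat\Sigma_1,\ldots,\widehat\Sigma_G$ be measurable functions of $W$, with values in the symmetric matrices, such that*

$$
\sum_{g=1}^G\operatorname{tr}\widehat\Sigma_g\ \ge\ \sum_{g=1}^G\operatorname{tr}W_g .
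$$

*If $\sum_gEL_2(\widehat\Sigma_g,\Sigma_g)\le\sum_gEL_2(W_g,\Sigma_g)$ for all $\Sigma$, then $\widehat\Sigma_g=W_g$ almost everywhere for every $g$. In particular, no pooling rule dominates under $L_2$.*

The proof, in Sect. 5.5, shows that $W$ is the Bayes estimator within this class for a proper prior. The theorem applies to the quadratic-loss weight of Hu et al. It also applies if each $\widehat\Sigma_g$ in (1) is shrunk further towards $\{\operatorname{tr}(\widehat\Sigma_g)/p\}I$, as in Friedman (1989) and Ledoit and Wolf (2004).

## 3 Numerical illustration

The following table evaluates our constants at five of the designs used by Hu et al. (2021). The entries come from the closed formulas and involve no simulation.

| $p$ | $n+1$ | $c$ | $\gamma$ | $\lambda$ |
|---|---|---|---|---|
| 2 | 20 | 0.056 | 0.0014 | 0.375 |
| 20 | 40 | 0.95 | 0.181 | 23.3 |
| 50 | 70 | 2.45 | 0.528 | 141.7 |
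| 100 | 120 | 4.95 | 0.951 | 561.1 |
| 300 | 320 | 14.95 | 1.832 | 5016.7 |

The guaranteed reduction $\gamma$ of the total risk is largest when $p$ is close to $n$. In the first design $\phi=0.0058$. There, the worst-case excess risk of $\widehat\alpha_1^*$ is at least four times the gain that the best pooling rule guarantees.

## 4 Conclusion

For balanced normal samples with $n\ge p+2$, we have determined when a common data-driven weight can dominate the sample covariance matrices under the two losses. We have also found the exact worst-case gain. Additional groups help when the covariance matrices come from a well-behaved population. They add nothing to the guaranteed total gain, because one direction in one group can control the common weight.

For $p\ge4$ we have not determined the smallest $G$ at which $\widehat\alpha_1^*$ fails to dominate. The constant $\epsilon$ was chosen to keep the proof short and is conservative. Unequal sample sizes, general group-specific weights and weights that use the sample means are outside the scope of these results.

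## 5 Proofs

We write $t=1-\alpha$, $m=(G-1)p$, $X=\sum_jx_j$ and $Q=\sum_jx_j^2$. Then $U=X+m$ and $V=Gp+2X+Q$. The total difference of the Stein losses is

$$
D=tB-\sum_j\log(1+tx_j),\qquad B=\sum_g\operatorname{tr}\{\Sigma_g^{-1}(P-W_g)\}, \tag{4}
$$

so that $G\Delta_1=ED$. We have $D\ge-\ell$, where $\ell=\sum_gL_1(W_g,\Sigma_g)$ is integrable and has a distribution that does not depend on $\Sigma$. Also, (3) can be written as

$$
H(t)=t\{(1-\kappa)X-\kappa m\}-\sum_j\log(1+tx_j). \tag{5}
$$

**Lemma 1** *We have $X=\sum_jx_j^2/(1+x_j)\ge0$ and $Q\le X(X+2)$. For $0\le t\le1$,*

$$
\sum_j\psi(tx_j)\le\psi\{t(X+1)\}.
$$

*Proof* Since $\sum_j(1+x_j)^{-1}=\sum_g\operatorname{tr}(P^{-1}W_g)=Gp$, we have $\sum_jx_j/(1+x_j)=0$. Subtracting this from $X$ gives the first formula. As $x^2/(1+x)\ge x-1$, every $x_j$ is at most $X+1$, and hence $Q\le X(X+2)$.

For $t\le1$, the ratio $(1+x)/(1+tx)$ is nondecreasing in $x>-1$. Therefore

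$$
\frac{d}{dt}\sum_j\psi(tx_j)=t\sum_j\frac{x_j^2}{1+x_j}\,\frac{1+x_j}{1+tx_j}\le\frac{tX(X+2)}{1+t(X+1)}\le\frac{d}{dt}\psi\{t(X+1)\}.
$$

Integrating from zero gives the last claim. □

A dot will denote the derivative in the pooling direction, that is, the derivative at $r=0$ along $W_g(r)=W_g+r(P-W_g)$, $g=1,\ldots,G$. Along this line $P$ is constant and $1+x_j(r)=(1+x_j)/(1+rx_j)$. Thus

$$
\dot x_j=-x_j(1+x_j),\qquad \dot U=-(X+Q),\qquad \dot V=-2\sum_jx_j(1+x_j)^2. \tag{6}
$$

The next lemma is the Stein–Haff identity (Haff 1979) applied in this direction.

**Lemma 2** *Let $t=t(W)\in[0,1]$ be locally Lipschitz. If $H(t)+2\dot t/n\le-\gamma$ almost everywhere, then $ED\le-\gamma$ for all $\Sigma$.*

*Proof* The density $f$ of $W$ is proportional to $\prod_g(\det W_g)^{(n-p-1)/2}\exp\{-n\operatorname{tr}(\Sigma_g^{-1}W_g)/2\}$. Hence

$$
\dot f/f=\tfrac n2\{(1-\kappa)X-B\}.
$$

The linear vector field $(P-W_g)_g$ is minus a projection of rank $(G-1)p(p+1)/2$, so its divergence is $-n\kappa m/2$. Let $\varphi$ be Lipschitz with compact support in the product of the positive definite cones. The divergence theorem gives

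$$
E(\varphi B)=E\big[\varphi\{(1-\kappa)X-\kappa m\}+2\dot\varphi/n\big].
$$

Choose a smooth $\omega:[0,\infty)\to[0,1]$ that equals one on $[0,1]$ and zero on $[2,\infty)$. Put

$$
\omega_k=\omega(k^{-1}\operatorname{tr}P)\ \omega\Big(k^{-1}\prod_g\det W_g^{-1}\Big).
$$

Taking $\varphi=t\omega_k$ and using (4) and (5), we get

$$
E(\omega_kD)\le-\gamma E\omega_k+2E(t\dot\omega_k)/n .
$$

The derivative of $\sum_g\log\det W_g$ in the pooling direction is $X$. So $|\dot\omega_k|$ is bounded by a fixed multiple of $X$, which is integrable because $n>p+1$. Moreover, $\omega_k\to1$ and $\dot\omega_k\to0$ pointwise. Since $\omega_kD\ge-\ell$, dominated convergence and Fatou's lemma finish the proof. □

For lower bounds we use a truncated invariant prior, in the manner of Kiefer (1957), on one regression within the first group. Put $F(u,\rho)=u\rho-\log(1+u)$ for $u\ge0$, and $F(\infty,\rho)=\infty$ for $\rho>0$.

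**Lemma 3** *Let $p\ge2$. There is a sequence of priors, indexed by $T\to\infty$, with the following properties under the joint law of $(\Sigma,W)$.*

(a) *$x_1\to\infty$ in probability, while $x_2,\ldots,x_{Gp}$ are $O_P(1)$.*

(b) *For any pooling rule, suppose that $tx_1$ converges in distribution along a subsequence to some $u_\infty$ with values in $[0,\infty]$. Then $\liminf ED\ge EF(u_\infty,\nu/n)$ along that subsequence.*

*Proof* Let $\Sigma_2=\cdots=\Sigma_G=I$ and

$$
\Sigma_1^{-1}=\operatorname{diag}(I_{p-1},0)+vv^{\top}/\sigma^2,\qquad v=(-\beta^{\top},1)^{\top}.
$$

Here $\beta\sim N_{p-1}(0,I)$, and $\log\sigma^2$ is independent of $\beta$ and uniform on $[-2T,-T]$.

The matrix $S_1$ is equivalent to the triple $(A,\widehat\beta,s)$, where $A$ is its leading block of order $p-1$, $\widehat\beta$ is the sample regression coefficient of the last variable on the others, and $s$ is the residual sum of squares. By Muirhead (1982, Theorem 3.2.10),

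$$
\widehat\beta=\beta+\sigma A^{-1/2}Z,\qquad s=\sigma^2Y,
$$

where $A\sim W_{p-1}(I,n)$, $Z\sim N_{p-1}(0,I)$ and $Y\sim\chi^2_\nu$ are independent of each other and of $(\beta,\sigma)$. With $\widehat v=(-\widehat\beta^{\top},1)^{\top}$, block inversion gives

$$
S_1^{-1}=\operatorname{diag}(A^{-1},0)+\widehat v\widehat v^{\top}/s .
$$

Both $P$ and $P^{-1}$ are $O_P(1)$, since $W_1=O_P(1)$ and $P\ge W_2/G$. Weyl's inequalities, applied to $P^{1/2}W_1^{-1}P^{1/2}$, now give (a) and

$$
x_1=n\,\widehat v^{\top}P\widehat v/s+O_P(1).
$$

Also $B=v^{\top}Pv/\sigma^2+O_P(1)$, and $\widehat v-v\to0$ in probability. Hence

$$
\rho:=\Big(B-\sum_{j\ge2}x_j\Big)\Big/x_1=Y/n+o_P(1).
$$

Put $u=tx_1$. Using $\log(1+tx_j)\le tx_j$ for $j\ge2$ in (4), we obtain $D\ge F(u,\rho)$.

We next show that $Y$ is asymptotically independent of the data. Given $(A,Z,Y)$, the total variation distance between the law of $(\widehat\beta,\log s)$ and the prior law of $(\beta,\log\sigma^2)$ is at most

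$$
\min\{1,\ e^{-T/2}\|A^{-1/2}Z\|+|\log Y|/T\}.
$$

The expectation of this bound tends to zero. So the law of $(W,Y)$ is within $o(1)$ in total variation of a law under which $W$ and $Y$ are independent.

Pass to a further subsequence along which $ED$ tends to its lower limit and $(u,\rho,\ell)$ converges in distribution. The limit is $(u_\infty,Y/n,\ell)$, with $u_\infty$ independent of $Y$. The function $F$ is continuous, as an extended-valued function, on $[0,\infty]\times(0,\infty)$, and $D+\ell\ge\max\{F(u,\rho)+\ell,0\}$. Fatou's lemma for convergence in distribution gives

$$
\lim ED+E\ell\ \ge\ EF(u_\infty,Y/n)+E\ell .
$$

The expectation on the right is well defined, because $F(u,Y/n)\ge-\psi(Y/n-1)$. Finally, $F$ is affine in $\rho$ and $EY=\nu$, so independence gives (b). □

### 5.1 Proof of Theorem 1

We use the method of Blyth (1951), bounding the posterior score as in Brown and Hwang (1982). The usual radial priors do not suffice when $G\ge3$. We instead give each order statistic of the parameters its own scale.

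Let $\theta_g=\log\Sigma_g$, with order statistics $\theta_{(1)}\le\cdots\le\theta_{(G)}$. For $T\ge4G^2$, consider the finite prior measure with density

$$
\pi_T(\theta)=\exp\Big(-\sum_{k=1}^G|\theta_{(k)}|/b_k\Big),\qquad b_k=T^{\,2^{G-k}} .
$$

Almost everywhere, $|\partial_g\log\pi_T|\le1/b_k\le1/T$, where $k$ is the rank of $\theta_g$.

Put $\xi_g=W_ge^{-\theta_g}$ and $u_g=t(P/W_g-1)$. Given $\theta$, the $\xi_g$ are independent $\chi_n^2/n$ variables, and

$$
D=\sum_g\{\psi(u_g)+u_g(\xi_g-1)\}.
$$

The derivative of the log-likelihood in $\theta_g$ is $n(\xi_g-1)/2$. Integration by parts in the posterior therefore gives

$$
\delta_g:=E(\xi_g-1\mid W)=-\frac2nE(\partial_g\log\pi_T\mid W),\qquad|\delta_g|\le1/T .
$$

Let $W_*=\min_gW_g$, $e_g=W_*/W_g\le1$ and $u=t(P/W_*-1)\ge0$. Since $|P-W_g|\le G(P-W_*)$, we have $|u_g|\le Gue_g$. Put $\eta=G\sum_ge_g|\delta_g|$, which is at most $1/4$. As $u$ is one of the $u_g$ and $\psi\ge0$,

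$$
E(D\mid W)\ge\psi(u)-u\eta\ge\tfrac12\psi(u)-2\eta^2. \tag{7}
$$

The last step uses $\sup_{u\ge0}\{yu-\psi(u)\}=-y-\log(1-y)\le y^2$ for $y=2\eta\le1/2$.

By the Cauchy–Schwarz and Jensen inequalities,

$$
\eta^2\le G^3\sum_gE\{e_g(\partial_g\log\pi_T)^2\mid W\}.
$$

Suppose that $\theta_g$ has rank $k$ and $\theta_j$ has rank one. Then $e_g\le W_j/W_g$, and $E(\xi_j/\xi_g)\le n/(n-2)\le3$. Hence $E_\theta e_g\le3\exp(\theta_{(1)}-\theta_{(k)})$, and

$$
\int\pi_T\,E_\theta(\eta^2)\,d\theta\le3G^3G!\sum_{k=1}^Gb_k^{-2}\int_{\theta_1<\cdots<\theta_G}e^{\theta_1-\theta_k}\pi_T(\theta)\,d\theta .
$$

In the $k$th integral, bound the first $k-1$ factors of $\pi_T$ by one. The integral of $e^{\theta_1-\theta_k}$ over $\theta_1<\cdots<\theta_{k-1}<\theta_k$, with $\theta_k$ fixed, equals one. The remaining variables contribute at most $\prod_{j\ge k}2b_j$. Our choice of scales gives $b_k^{-2}\prod_{j\ge k}b_j=1/T$ for every $k$. The whole expression is therefore $O(1/T)$.

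If $E_\theta D\le0$ for all $\theta$, then (7) yields $\int\pi_T\,E_\theta\psi(u)\,d\theta=O(1/T)$. Since $\pi_T\uparrow1$, monotone convergence shows that $u=0$ almost everywhere. As $P>W_*$ almost everywhere, it follows that $t=0$ almost everywhere. □

### 5.2 Proof of Theorem 2

Consider $t_0=c/U$. It is smooth, and it lies in $(0,1)$ because $0<c<m\le U$. Since $m\ge2$, Lemma 1 and (6) give

$$
H(t_0)\le\psi(c)-c\kappa,\qquad \dot t_0=\frac{c(X+Q)}{U^2}\le\frac{cX(X+3)}{(X+2)^2}\le c .
$$

Consequently,

$$
H(t_0)+\frac2n\dot t_0\le\frac{c\nu}{n}-\log(1+c)=-\gamma. \tag{8}
$$

By Lemma 2, $\Delta_1(\alpha^0,\Sigma)\le-\gamma/G$ for all $\Sigma$.

Conversely, take any pooling rule. Since $[0,\infty]$ is compact, Lemma 3(b) applies along some subsequence. A Bayes risk does not exceed the maximum risk, so

$$
\sup_\Sigma G\Delta_1(\alpha,\Sigma)\ge\min_{u\ge0}F(u,\nu/n)=F(c,\nu/n)=-\gamma .\qquad\square
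$$

### 5.3 Proof of Theorem 3

(a) We have $\widehat t>0$, because $H'(0)=-\kappa U<0$. The case $p=1$ thus follows from Theorem 1.

For $p\ge2$, use the priors of Lemma 3. By (5) and Lemma 3(a), for each fixed $u\ge0$,

$$
H(u/x_1)\to(1-\kappa)u-\log(1+u)\quad\text{in probability}.
$$

The limit has the unique minimizer $u^*=\kappa/(1-\kappa)$. By convexity, $\widehat tx_1\to u^*$ in probability. Lemma 3(b) then bounds $\sup_\Sigma G\Delta_1$ from below by $F(u^*,\nu/n)$. Since $\nu/n=1-\kappa+2\kappa/(p+1)$,

$$
F(u^*,\nu/n)=\kappa+\frac{2}{p+1}\,\frac{\kappa^2}{1-\kappa}+\log(1-\kappa)=\phi .
$$

For $p\le3$, every term of the series for $\phi$ is nonnegative, and those with $k\ge3$ are positive.

(b) Let $\widetilde W_1,\widetilde W_2,\ldots$ be i.i.d., with $n\widetilde W_g\sim W_p(I,n)$. Realize the data for all $G$ as $W_g=\Sigma_g^{1/2}\widetilde W_g\Sigma_g^{1/2}$. Define

$$
h(t)=E\log\det\widetilde W_1-E\log\det\{(1-t)\widetilde W_1+tI\}.
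$$

This function is continuous and strictly convex on $[0,1]$. It satisfies $h(0)=0$ and $h'(0+)=p-E\operatorname{tr}\widetilde W_1^{-1}=-\lambda$. In particular,

$$
h(t)+\lambda t>0\qquad\text{for }0<t\le1. \tag{9}
$$

Put $Y=n/(\widetilde W_1^{-1})_{pp}\sim\chi^2_\nu$ and $\zeta=(n-p-1)/Y$. Almost surely, $P\to I$, and $G^{-1/2}\Sigma_1^{-1/2}\to\operatorname{diag}(0,\ldots,0,\sqrt\lambda)$. The strong law gives $B/G\to\lambda$ and $X/G\to\lambda n/Y+\lambda$. Since $(1-\kappa)\lambda=\kappa p$, it follows that

$$
\{(1-\kappa)X-\kappa m\}/G\to\lambda\zeta .
$$

We also have, almost surely and uniformly in $t\in[0,1]$,

$$
G^{-1}\sum_j\log(1+tx_j)\to-h(t).
$$

To see this, note first that group 1 contributes $O(\log G)$ to the sum. Next, if $e^{-\delta}I\le P\le e^{\delta}I$, then replacing $P$ by $I$ changes each $\log\det\{(1-t)W_g+tP\}$ by at most $p\delta$. It remains to apply the uniform strong law (Ferguson 1996, Theorem 16(a)) to $\log\det\{(1-t)\widetilde W_g+tI\}$. This function is continuous in $t$, and it is dominated by the sum of the absolute log-eigenvalues of $\widetilde W_g$, which is integrable.

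By (4) and (5), almost surely and uniformly in $t$,

$$
H(t)/G\to h(t)+\lambda\zeta t,\qquad D/G\to h(t)+\lambda t .
$$

Thus $\widehat t$ converges to the unique minimizer $t_\infty$ of $h(t)+\lambda\zeta t$ on $[0,1]$. This minimizer is positive on the event $\{\zeta<1\}$, which has positive probability. Finally, $\ell/G$ converges almost surely to its mean, which does not depend on $G$. Fatou's lemma applied to $(D+\ell)/G\ge0$, together with (9), gives

$$
\liminf_{G\to\infty}\Delta_1(\widehat\alpha_1^*,\Sigma^{(G)})\ge E\{h(t_\infty)+\lambda t_\infty\}>0 .\qquad\square
$$

### 5.4 Proof of Theorem 4

(a) We verify the condition of Lemma 2 for $t=1-\alpha^\dagger$. Put $z=\kappa U/\sqrt V$ and $r_*=\kappa U/V<1$.

*Bounds for $H$ and $\gamma$.* For $0\le r\le1$, Lemma 1 gives $\sum_jx_j^2/(1+rx_j)\le Q+X\le V$. Hence $H'(r)\le rV-\kappa U$, and so

$$
\widehat t\ge r_*,\qquad H(r)\le r^2V/2-\kappa Ur. \tag{10}
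$$

Next, $\gamma=\log(1+c)-c/(1+c)$ and $c/(1+c)<\kappa$. Applying the inequality $\log y\le(y-1/y)/2$ at $y=1+c$ and at $y=\sqrt{1+c}$, we get

$$
\gamma\le c\kappa/2,\qquad\gamma\le\sqrt{c\kappa}. \tag{11}
$$

*Bounds for the derivatives.* By (6), $\dot U\le0$ and $\dot V\ge-2V^{3/2}$. Therefore

$$
\dot t_1\le3t_1\sqrt V=3\epsilon z^2. \tag{12}
$$

We have $H''>0$ unless all the $W_g$ are equal, and near such points $\widehat t=1$. The implicit function theorem therefore shows that $\widehat t$ is locally Lipschitz. Its derivative vanishes almost everywhere on $\{\widehat t=1\}$. Where $\widehat t<1$, the equation $H'(\widehat t)=0$ has the two equivalent forms

$$
\widehat t\sum_j\frac{x_j^2}{1+\widehat tx_j}=\kappa U,\qquad \sum_j\frac{x_j}{1+\widehat tx_j}=(1-\kappa)X-\kappa m .
$$

Write $J=H''(\widehat t)=\sum_jx_j^2/(1+\widehat tx_j)^2$. Differentiate the second form by means of (6), and then use it again to eliminate $X$. This gives

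$$
J\,\dot{\widehat t}=(1-\kappa)(X+Q)-\sum_j\frac{x_j(1+x_j)}{(1+\widehat tx_j)^2}=(1-\kappa)Q+\kappa m-(1-\widehat t)J\le V .
$$

By the first form and the Cauchy–Schwarz inequality, $\kappa^2U^2\le\widehat t^{\,2}QJ\le\widehat t^{\,2}VJ$. Thus, almost everywhere,

$$
\dot{\widehat t}\le(\widehat t/r_*)^2. \tag{13}
$$

*Verification.* The function $t$ is locally Lipschitz. Almost everywhere, its derivative is that of whichever of $t_0$, $\widehat t$ and $t_1$ it equals. On $\{t=t_0\}$ the required inequality is (8). Elsewhere $t=\min(\widehat t,t_1)>t_0$, and $w=\kappa Ut$ satisfies

$$
c\kappa<w\le\epsilon z^3,\qquad t/r_*=w/z^2 .
$$

Suppose first that $w\le z^2/2$. Then $t\le r_*/2<\widehat t$, so $t=t_1$ and $w=\epsilon z^3$. By (10), $H(t)\le-3w/4$. Since $c\kappa\ge(p^2-1)/n^2$,

$$
(nz)^3=n^3w/\epsilon>n(p^2-1)/\epsilon\ge24^3 .
$$

So (12) gives $2\dot t/n\le6w/(nz)\le w/4$. By (11), $H(t)+2\dot t/n\le-w/2\le-\gamma$.

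Suppose next that $w>z^2/2$, which forces $\epsilon z>1/2$. As $H$ decreases on $[0,\widehat t\,]$, (10) gives $H(t)\le H(r_*/2)\le-3z^2/8$. By (12) and (13),

$$
\dot t\le\max(3\epsilon z^2,\epsilon^2z^2)=3\epsilon z^2 .
$$

By (11), $\gamma\le(\epsilon z^3)^{1/2}\le\sqrt2\,\epsilon z^2$. Since $n\ge4$ and $\epsilon\le1/8$,

$$
H(t)+2\dot t/n+\gamma\le\{-3/8+(3/2+\sqrt2)\epsilon\}z^2\le0 .
$$

Lemma 2 and Theorem 2 now give (a).

(b) Write $W_g=\Sigma_g^{1/2}\widetilde W_g\Sigma_g^{1/2}$ as in Sect. 5.3, with $\widetilde W_g$ independent of $\Sigma_g$. Each diagonal entry of $\widetilde W_g^{-1}$ is distributed as $n/\chi^2_\nu$, which has a finite moment of order $3/2$ because $\nu\ge4$. Hence $E\|W_1^{-1}\|^{3/2}<\infty$.

The Marcinkiewicz–Zygmund law states that a sum of $G$ i.i.d. variables with a finite absolute moment of order $q<1$ is almost surely $o(G^{1/q})$. We apply it to $\|W_g^{-1}\|^2$ with $q=3/4$. Since $P\to E\Sigma_1$ almost surely,

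$$
V\le\|P\|^2\sum_g\|W_g^{-1}\|^2=o(G^{4/3})\quad\text{almost surely}.
$$

As $U\ge(G-1)p$, it follows that $t_1\to\infty$. By (10), we also have $\widehat t/t_0\ge\kappa U^2/(cV)\to\infty$. Thus $t_0<\widehat t<t_1$ for all large $G$. □

### 5.5 Proof of Theorem 5

Give $\Sigma_1,\ldots,\Sigma_G$ independent priors with density proportional to $\exp(-\operatorname{tr}\Sigma_g)$ on the positive definite cone. This is the proper distribution $W_p(I/2,p+1)$. The posterior density of $\Sigma_g$ is proportional to

$$
(\det\Sigma_g)^{-n/2}\exp\{-\tfrac n2\operatorname{tr}(\Sigma_g^{-1}W_g)-\operatorname{tr}\Sigma_g\}.
$$

Since $W_g$ is positive definite, this function and all its derivatives vanish at the boundary of the cone and decay exponentially at infinity. Its derivative in any fixed symmetric direction $C$ therefore integrates to zero. That is,

$$
E\big[\operatorname{tr}\{C\Sigma_g^{-1}(W_g\Sigma_g^{-1}-I)\}\mid W\big]=\frac2n\operatorname{tr}C. \tag{14}
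$$

Put $C_g=\widehat\Sigma_g-W_g$, which is a function of $W$. Expanding the loss and using (14), we obtain

$$
\sum_gE\{L_2(\widehat\Sigma_g,\Sigma_g)-L_2(W_g,\Sigma_g)\mid W\}=\sum_gE\big[\operatorname{tr}\{(C_g\Sigma_g^{-1})^2\}\mid W\big]+\frac4n\sum_g\operatorname{tr}C_g .
$$

The last term is nonnegative by assumption. The first term on the right is positive unless every $C_g$ is zero. The risk of $W$ is a finite constant, so we may integrate over the marginal law of $W$, which has a positive density. The Bayes risk of $(\widehat\Sigma_g)_g$ thus strictly exceeds that of $W$ unless every $C_g$ vanishes almost everywhere. A strict excess would contradict the assumed inequality between the risks. □
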